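\documentclass[11pt,a4paper,fleqn]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{A short proof of the parametric Stein variance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a random variable with a parametric density on an interval, Ley and Swan bounded the variance of a function $h$ of that variable in terms of $h'$ and the score function. Their upper bound requires the score to be strictly monotone and differentiable. Under the same assumptions we prove it by differentiating one explicit function. This expresses the gap in the bound as a sum of two integrated squares, and shows that equality holds exactly when $h$ is an affine function of the score. The proof uses no double integral, change of variables or spectral theory. We include the classical proof of the lower bound, and we shorten the proof of the parametric Stein characterization for families with a fixed support.
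\end{abstract}

\noindent\emph{AMS subject classifications}: Primary 60E15; Secondary 26D10, 62E10

\noindent\emph{Keywords}: Chernoff inequality; Cram\'er--Rao inequality; score function; Stein equation.

\section{Introduction}
\label{sec:introduction}

Let $Y$ be a random variable with density $p$ on an interval $(a,b)$, and consider the problem of controlling the variance of $h(Y)$ through the derivative $h'$. For a standard Gaussian $Y$ the classical answer \cite{C81,C82} is
\[
(\E[h'(Y)])^2\le \Var[h(Y)]\le \E[(h'(Y))^2],
\]
and Cacoullos \cite{C82} and Klaassen \cite{K85} found versions for general densities. Ley and Swan \cite[Theorem 3.1]{LS} obtained such bounds from their parametric Stein operators. If $p$ belongs to a parametric family, with centred score $\varphi$ and Fisher information $\I$, their theorem amounts to
\begin{equation}\label{eq:intro}
\frac1{\I}\Big(\int_a^b h'w\Big)^2\le \Var[h(Y)]\le \int_a^b\frac{(h')^2w}{\varphi'},
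\qquad w(x)=\int_x^b\varphi p,
\end{equation}
for $h\in C_0^1(\R)$, together with a description of the cases of equality. For the upper bound, $\varphi$ is assumed strictly monotone and differentiable.

The lower bound is the Cram\'er--Rao inequality after an integration by parts, so the work lies in the upper bound. We know of three approaches to it. The first is due to Chen \cite{Ch82} and is the one taken in \cite{LS}. One centres $h$ at the zero $x_0$ of the score, applies the Cauchy--Schwarz inequality between $x_0$ and each point $x$, and exchanges two integrals. A compact account, conditional on an auxiliary primitive being an admissible test function, is in \cite[Section 1]{DGLS}. Neither of these last two papers proves the equality statement. It needs a further argument, which treats each side of $x_0$ and then matches the two sides. The second approach \cite{S18,ERS,GS} represents the variance as a double integral by Hoeffding's covariance identity, and applies the Cauchy--Schwarz or Jensen inequality to its kernel. It gives the equality case when $p>0$ and $\varphi'\neq0$ almost everywhere \cite[Theorem 2.4]{GS}. The third \cite[Theorem 3.1]{HJR} assumes more smoothness, and relies on the fact that a strictly monotone eigenfunction of a diffusion operator corresponds to its spectral gap.

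In this paper we obtain the upper bound and its equality case together from the product rule. Take $h$ centred and put $r(x)=w(x)^{-1}\int_x^b hp$. The function $w(2rh-r^2\varphi)$ vanishes at $a$ and $b$ when $h$ is bounded, and integrating its derivative gives
\begin{equation}\label{eq:identity}
\int_a^b\frac{(h')^2w}{\varphi'}
=\int_a^b h^2p+\int_a^b(h-r\varphi)^2p+\int_a^b\frac{(h'-r\varphi')^2w}{\varphi'}.
\end{equation}
The last two terms are nonnegative, and they both vanish exactly when $h$ is a multiple of $\varphi$. For the test functions of \cite{LS} this is the whole proof. It involves no Cauchy--Schwarz inequality, Fubini theorem, covariance kernel or inverse of the score, and zeros of $p$ or $\varphi'$ need no separate treatment. If only the inequality is wanted, Chen's argument can be written in about as many lines. The gain is that fewer tools are used and that one computation settles the full statement.

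\begin{remark}
The ingredients are classical. The function $r$ solves a Stein equation (see \cite[Section 2]{ERS}). For linear $\varphi$ it appears in the proof of Saumard \cite[Theorem 6]{S18}, who estimates it through Hoeffding's kernel. Solving such an equation and then completing a square is the $L^2$ method of H\"ormander \cite{H65}, a standard route to the Brascamp--Lieb inequality \cite{BL76}; see for instance \cite{CFM04}. The formula for the derivative of $wr^2\varphi$ is a case of Picone's identity \cite{P10}, and Beesack \cite{B58} used identities of that kind to prove inequalities of Wirtinger type. Our contribution is the resulting proof of \eqref{eq:intro} and of its equality case.
\end{remark}

Section \ref{sec:operators} recalls the parametric operators and their characterization theorem. Section \ref{sec:bounds} states the variance bounds, which we treat in the continuous case only. The proofs are in Section \ref{sec:proofs}, and they use no result from \cite{LS}.

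\section{Parametric Stein operators}
\label{sec:operators}

Let $g(\cdot;\theta)$, $\theta\in\Theta\subseteq\R$, be probability densities with respect to a $\sigma$-finite measure $\mu$ on $\R$. Write $S_\theta=\{x: g(x;\theta)>0\}$ and fix an interior point $\theta_0$ of $\Theta$. In \cite{LS} the densities are also assumed to have a common integrable majorant near $\theta_0$, which we shall not need.

\begin{definition}[\cite{LS}]\label{def}
A function $f:\R\times\Theta\to\R$ belongs to $\mathcal F(g;\theta_0)$ if, for $\theta$ in a neighbourhood of $\theta_0$,
\begin{itemize}
\item[(i)] $\int f(x;\theta)g(x;\theta)\,d\mu(x)$ is a finite constant;
\item[(ii)] $fg$ is weakly differentiable in $\theta$;
\item[(iii)] $|\partial_\theta(fg)|$ is bounded by a $\mu$-integrable function of $x$ alone.
\end{itemize}
The Stein operator is $\mathcal T_{\theta_0}(f,g)=\partial_\theta(fg)|_{\theta=\theta_0}/g(\cdot;\theta_0)$ on $S_{\theta_0}$, and $0$ elsewhere.
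\end{definition}

For evaluation at $\theta_0$ to make sense, we understand (ii) to mean that, for $\mu$-almost every $x$, the product $fg$ is absolutely continuous in $\theta$ and differentiable at $\theta_0$.

\begin{theorem}[Parametric Stein characterization, {\cite[Theorem 2.1]{LS}}]\label{theo:char}
Let $X$ be a real random variable.
\begin{itemize}
\item[(1)] If $X\sim g(\cdot;\theta_0)$, then $\E[\mathcal T_{\theta_0}(f,g)(X)]=0$ for every $f\in\mathcal F(g;\theta_0)$ such that $\partial_\theta(fg)|_{\theta=\theta_0}$ vanishes $\mu$-almost everywhere outside $S_{\theta_0}$.
\item[(2)] Suppose that $S_\theta=S$ for all $\theta$ and that ${\rm P}(X\in S)>0$. If $\E[\mathcal T_{\theta_0}(f,g)(X)]=0$ for every $f\in\mathcal F(g;\theta_0)$, then the law of $X$ given $X\in S$ has density $g(\cdot;\theta_0)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:support}
The vanishing condition in (1) is automatic when the support is fixed. It is also automatic when $f\ge0$, because a zero of $fg$ at $\theta_0$ is then a minimum in $\theta$. The condition is not stated in \cite{LS}, but it cannot be dropped. For $|\theta|<1$, take $g=(1-\theta^2)\mathbb I_{[0,1]}+\theta^2\mathbb I_{(1,2]}$ and $fg=\theta(\mathbb I_{[0,1]}-\mathbb I_{(1,2]})$; then $\mathcal T_0(f,g)=1$ on $S_0$.
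\end{remark}

\section{Variance bounds}
\label{sec:bounds}

Now let $\mu$ be the Lebesgue measure, let $S_{\theta_0}$ be an interval, and let $X\sim g(\cdot;\theta_0)$. Following \cite{LS}, take a nonnegative $f\in\mathcal F(g;\theta_0)$ such that $g^\star=fg$ is a density for $\theta$ near $\theta_0$, and set
\[
\tilde f(x)=\frac1{g(x;\theta_0)}\int_{\inf S_{\theta_0}}^x\partial_\theta g^\star(y;\theta)\big|_{\theta=\theta_0}\,dy .
\]
We write $f\in\mathcal F_1(g;\theta_0)$ if, in addition, $\tilde f g(\cdot;\theta_0)$ vanishes at both ends of $S_{\theta_0}$. (In \cite{LS} this is required for all $\theta$ near $\theta_0$.) For such $f$, put
\[
p=g^\star(\cdot;\theta_0),\qquad X^\star\sim p,\qquad
\varphi=\partial_\theta\log g^\star\big|_{\theta=\theta_0},\qquad \I=\E[\varphi(X^\star)^2].
\]
The values of $\varphi$ on $\{p=0\}$ may be chosen freely. By Remark \ref{rem:support}, $\partial_\theta g^\star|_{\theta=\theta_0}=\varphi p$ almost everywhere.

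Let $(a,b)$ be the smallest open interval that contains $X^\star$ almost surely; $\tilde f$ is zero outside it. The definitions give
\begin{equation}\label{eq:w}
\int_a^b|\varphi|p<\infty,\qquad \int_a^b\varphi p=0,\qquad
w(x):=\int_x^b\varphi p=-\tilde f(x)g(x;\theta_0),
\end{equation}
and nothing else about the parametric model will be used. A quotient with denominator $\varphi'(x)=0$ is read as $0$ if its numerator is $0$, and as $+\infty$ otherwise. The lower bound below is read as $0$ if $\I$ is $0$ or $\infty$.

\begin{theorem}[{\cite[Theorem 3.1]{LS}}]\label{theo:main}
Let $f\in\mathcal F_1(g;\theta_0)$, and let $h$ be locally absolutely continuous on $(a,b)$ with $\E[h(X^\star)^2]<\infty$.
\begin{itemize}
\item[(1)] Suppose that $\E[h'(X)\tilde f(X)]$ exists, at least as an improper integral; this is always so for bounded $h$. Then
\begin{equation}\label{eq:lower}
\Var[h(X^\star)]\ge\frac{\big(\E[h'(X)\tilde f(X)]\big)^2}{\I},
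\end{equation}
with equality if and only if $h(X^\star)=\alpha+c\,\varphi(X^\star)$ almost surely for some $\alpha,c\in\R$.
\item[(2)] Suppose that $\varphi$ is strictly monotone and differentiable on $(a,b)$. Then
\begin{equation}\label{eq:upper}
\Var[h(X^\star)]\le\E\left[\frac{(h'(X))^2\tilde f(X)}{-\varphi'(X)}\right],
\end{equation}
with equality if and only if $h=\alpha+c\,\varphi$ on $(a,b)$ for some $\alpha,c\in\R$. More precisely, if $\E[h(X^\star)]=0$, then \eqref{eq:identity} holds in $[0,\infty]$.
\end{itemize}
\end{theorem}

\begin{remark}
Functions in the class $C_0^1(\R)$ of \cite{LS} are bounded, whether the subscript means compact support or decay at infinity, so they are all covered. We allow unbounded $h$ because the extremal functions are often unbounded. The equality condition is written $h\propto\varphi$ in \cite{LS}. It has to be understood up to an additive constant, as above, since adding a constant to $h$ changes neither side of either bound.
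\end{remark}

Two examples with $f=1$ illustrate \eqref{eq:identity}. In the standard Gaussian location model, $\varphi(x)=x$ and $w=p$. Then $r$ solves the usual Stein equation $xr-r'=h$, and \eqref{eq:upper} is Chernoff's inequality. For $h(x)=x^2-1$ we find $r(x)=x$, and \eqref{eq:identity} reads $4=2+1+1$.

In the exponential scale model at rate $1$, $\varphi(x)=1-x$ and $w(x)=-xe^{-x}$, so that \eqref{eq:upper} is $\Var[h(X)]\le\E[X(h'(X))^2]$. For $h(x)=x^2-2$ we find $r(x)=-x-2$, and \eqref{eq:identity} reads $24=20+2+2$.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{theo:char}]
(1) As in \cite{LS}, differentiate (i) under the integral sign, which (ii) and (iii) permit. This gives $\int\partial_\theta(fg)|_{\theta=\theta_0}\,d\mu=0$, and only $S_{\theta_0}$ contributes to the integral.

(2) We replace the test function of \cite{LS}, which is an integral over the parameter, by its linear part. For a Borel set $A$ put $\pi_A=\int_Ag(x;\theta_0)\,d\mu(x)$, and define $f$ on $S\times\Theta$ by
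\[
f(x;\theta)g(x;\theta)=(\theta-\theta_0)\,(\mathbb I_A(x)-\pi_A)\,g(x;\theta_0),
\]
with $f=0$ elsewhere. The right side is $\theta-\theta_0$ times an integrable function with integral zero, so $f\in\mathcal F(g;\theta_0)$. Since $\mathcal T_{\theta_0}(f,g)=(\mathbb I_A-\pi_A)\mathbb I_S$, the hypothesis says that ${\rm P}(X\in A\cap S)=\pi_A{\rm P}(X\in S)$.
\end{proof}

We recall that a function which is differentiable at every point of a compact interval, and whose derivative is integrable, is absolutely continuous there \cite[Theorem 7.21]{R87}. In particular, a monotone differentiable score is locally absolutely continuous.

\begin{proof}[Proof of Theorem \ref{theo:main}]
By \eqref{eq:w}, the two bounds are those in \eqref{eq:intro} with $Y=X^\star$. Subtract a constant from $h$ so that $\int hp=0$, and put $H(x)=\int_x^bhp$. Then $w$ and $H$ vanish at $a$ and $b$, and almost everywhere $w'=-\varphi p$ and $H'=-hp$. We first take $h$ bounded, say $|h|\le M$, which covers the case stated in \cite{LS}.

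\medskip\noindent\emph{Lower bound.}
This is the usual Cram\'er--Rao argument. Since $hw$ vanishes at both ends and $(hw)'=h'w-h\varphi p$, we have $\int h'w=\int h\varphi p$. Assertion (1) is trivial if $\I$ is $0$ or $\infty$. Otherwise it follows, with $c=\I^{-1}\int h\varphi p$, from
\[
\int h^2p-\frac1{\I}\Big(\int h'w\Big)^2=\int(h-c\varphi)^2p .
\]

\noindent\emph{Upper bound.}
Changing the signs of $\varphi$ and $w$ if necessary, assume that $\varphi$ increases. Let $T_x$ be $(x,b)$ if $\varphi(x)\ge0$, and $(a,x)$ otherwise. As $\varphi$ and $h$ are centred,
\begin{equation}\label{eq:tail}
w(x)=\int_{T_x}|\varphi|p>|\varphi(x)|\int_{T_x}p,
\qquad |H(x)|=\Big|\int_{T_x}hp\Big| .
\end{equation}
Thus $w>0$, and $r=H/w$ satisfies $|r\varphi|\le M$. So the locally absolutely continuous function
\[
Q=w\,(2rh-r^2\varphi)=H\,(2h-r\varphi)
\]
vanishes at $a$ and $b$. Differentiating $wr=H$ gives the Stein equation
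\begin{equation}\label{eq:stein}
wr'=-(h-r\varphi)p,
\end{equation}
and hence, almost everywhere,
\begin{align*}
Q'&=w\,(2rh'-r^2\varphi')-\varphi p\,(2rh-r^2\varphi)+2wr'(h-r\varphi)\\
&=w\,(2rh'-r^2\varphi')-h^2p-(h-r\varphi)^2p .
\end{align*}
Completing the square in the first term, we obtain
\begin{equation}\label{eq:pointwise}
\frac{(h')^2w}{\varphi'}=Q'+h^2p+(h-r\varphi)^2p+\frac{(h'-r\varphi')^2w}{\varphi'} .
\end{equation}
By our convention this also holds where $\varphi'=0$. Integrate over $[s,t]$ and let $s\downarrow a$, $t\uparrow b$. The term $Q(t)-Q(s)$ tends to $0$, and all the other integrands are nonnegative. This proves \eqref{eq:identity}, and with it \eqref{eq:upper}.

Equality holds if and only if the last two integrals in \eqref{eq:identity} are zero. If they are, then $r$ is a constant $c$ by \eqref{eq:stein}, and $h'=c\varphi'$ almost everywhere; so $h=c\varphi$, both functions being centred. Conversely, $h=c\varphi$ gives $r=c$, and both integrals are zero.

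\medskip\noindent\emph{Unbounded $h$.}
Boundedness served only to make $hw$ and $Q$ tend to $0$ at the ends, and convergence along a sequence is enough. Given $x<b$, put $\delta=\int_x^bh^2p$ and choose $t\in(x,b)$ where $h^2$ is at most its $p$-average over $(x,b)$. With $m=\int_t^bp$, this choice and the Cauchy--Schwarz inequality give
\[
h(t)^2\le\delta/m,\qquad H(t)^2\le m\delta,\qquad w(t)^2\le m\I .
\]
In (1), where we may assume $\I<\infty$, it follows that $(hw)(t)^2\le\delta\I$. In (2) we have $\varphi(t)>0$ once $x$ is close to $b$, and then \eqref{eq:tail} gives
\[
|Q(t)|\le2|h(t)H(t)|+H(t)^2/m\le3\delta .
\]
Finally, $\delta\to0$ as $x\uparrow b$. The endpoint $a$ is treated in the same way.
\end{proof}

\begin{remark}
A strictly monotone score that is differentiable only where $p>0$ may fail to be absolutely continuous on $(a,b)$; for example, it may jump at a zero of $f$. The proof covers this case too. Let $d\varphi_{\rm s}$ be the singular part of $d\varphi$. Then $dQ=Q'\,dx-r^2w\,d\varphi_{\rm s}$, so the right side of \eqref{eq:identity} gains the nonnegative term $\int r^2w\,d\varphi_{\rm s}$. Thus \eqref{eq:upper} remains true, and when $d\varphi_{\rm s}\ne0$ equality holds only for constant $h$.
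\end{remark}

\begin{thebibliography}{99}

\bibitem{B58}
P.~R. Beesack.
\newblock Integral inequalities of the Wirtinger type.
\newblock {\em Duke Math. J.}, 25:477--498, 1958.

\bibitem{BL76}
H.~J. Brascamp and E.~H. Lieb.
\newblock On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\newblock {\em J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{C82}
T.~Cacoullos.
\newblock On upper and lower bounds for the variance of a function of a random variable.
\newblock {\em Ann. Probab.}, 10(3):799--809, 1982.

\bibitem{Ch82}
L.~H.~Y. Chen.
\newblock An inequality for the multivariate normal distribution.
\newblock {\em J. Multivariate Anal.}, 12:306--315, 1982.

\bibitem{C81}
H.~Chernoff.
\newblock A note on an inequality involving the normal distribution.
\newblock {\em Ann. Probab.}, 9(3):533--535, 1981.

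\bibitem{CFM04}
D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey.
\newblock The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems.
\newblock {\em J. Funct. Anal.}, 214:410--427, 2004.

\bibitem{DGLS}
F.~Daly, F.~Ghaderinezhad, C.~Ley, and Y.~Swan.
\newblock Simple variance bounds with applications to Bayesian posteriors and intractable distributions.
\newblock arXiv:1911.03396, 2019. Published as: Some simple variance bounds from Stein's method, {\em ALEA}, 18:1845--1858, 2021. We refer to the arXiv version.

\bibitem{ERS}
M.~Ernst, G.~Reinert, and Y.~Swan.
\newblock First-order covariance inequalities via Stein's method.
\newblock {\em Bernoulli}, 26(3):2051--2081, 2020. arXiv:1906.08372.

\bibitem{GS}
G.~Germain and Y.~Swan.
\newblock A note on one-dimensional Poincar\'e inequalities by Stein-type integration.
\newblock arXiv:2112.02638, 2021.

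\bibitem{HJR}
D.~Heredia, A.~Joulin, and O.~Roustant.
\newblock On one dimensional weighted Poincar\'e inequalities for global sensitivity analysis.
\newblock arXiv:2412.04918, 2024.

\bibitem{H65}
L.~H\"ormander.
\newblock $L^2$ estimates and existence theorems for the $\bar\partial$ operator.
\newblock {\em Acta Math.}, 113:89--152, 1965.

\bibitem{K85}
C.~A.~J. Klaassen.
\newblock On an inequality of Chernoff.
\newblock {\em Ann. Probab.}, 13(3):966--974, 1985.

\bibitem{LS}
C.~Ley and Y.~Swan.
\newblock Parametric Stein operators and variance bounds.
\newblock arXiv:1305.5067, 2013; {\em Braz. J. Probab. Stat.}, 30(2):171--195, 2016. We refer to the arXiv version.

\bibitem{P10}
M.~Picone.
\newblock Sui valori eccezionali di un parametro da cui dipende un'equazione differenziale lineare ordinaria del second'ordine.
\newblock {\em Ann. Scuola Norm. Sup. Pisa}, 11, 1910.

\bibitem{R87}
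W.~Rudin.
\newblock {\em Real and Complex Analysis}.
\newblock McGraw-Hill, New York, third edition, 1987.

\bibitem{S18}
A.~Saumard.
\newblock Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one.
\newblock arXiv:1804.03926, 2018.

\end{thebibliography}

\end{document}
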